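# An Uncertainty Principle for the Last Iterate of Differentially Private SGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent ascent (DP-SGDA) may return either its averaged iterate or its last iterate. For convex-concave problems, the existing utility guarantees concern the average. In this paper, we determine what the last iterate can achieve when the two stepsize sequences are chosen freely in advance. Let $\nu\asymp\sqrt{d\log(1/\delta)}/(n\epsilon)$ be the optimal private empirical rate. We show that the *product* of the primal and dual errors of the last iterate is of order $\nu$, up to logarithmic factors. The lower bound holds on a bilinear problem and, for runs of length at least $1/\nu$, for all real stepsizes, including negative ones. Conversely, explicit positive stepsizes attain every point of this trade-off for all Lipschitz convex-concave losses, without smoothness. Hence either player alone can reach the optimal rate, while the optimal last-iterate duality gap is $\widetilde\Theta(\sqrt\nu)$. In the non-private setting, the same proofs show that the optimal last-iterate gap of unmodified projected SGDA after $T$ steps is $\widetilde\Theta(T^{-1/4})$.

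## 1 Introduction

Many learning tasks on sensitive data take the minimax form
$$\min_{\mathbf w\in\mathcal W}\max_{\mathbf v\in\mathcal V}\Big\{F(\mathbf w,\mathbf v):=\mathbb E_{\mathbf z\sim\mathcal D}[f(\mathbf w,\mathbf v;\mathbf z)]\Big\}.$$
The learner sees an i.i.d. sample $S=\{\mathbf z_1,\dots,\mathbf z_n\}$ and works with the empirical objective $F_S=\frac1n\sum_i f(\cdot,\cdot;\mathbf z_i)$. The simplest private method for this problem is DP-SGDA, which takes projected descent and ascent steps along gradients perturbed by Gaussian noise.

Yang et al. (2022) established the utility of DP-SGDA. Their algorithm has one stepsize sequence for each player and two possible outputs. In the convex-concave case they use equal stepsizes and return the average. Under strong concavity and a Polyak-Łojasiewicz condition they use unequal stepsizes, return the last iterate, and measure the error of the primal player only. This leads to the following question.

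> *For a merely convex-concave loss, which pairs of primal and dual errors can the last iterate of DP-SGDA achieve, if the two stepsize sequences are arbitrary?*

The stepsizes play no role in the privacy analysis, so this freedom costs no privacy. We find that it allows accuracy to be moved from one player to the other, but that the product of the two errors cannot fall below the order of $\nu$. Table 1 collects the results, and our contributions are as follows.

| Algorithm | Output | Assumption | Measure | Rate |
|---|---|---|---|---|
| DP-SGDA (Yang et al., 2022) | average | C-C, Lip | weak PD population risk | $O(n^{-1/2}+\nu)$ |
| DP-SGDA (via Nemirovski et al., 2009) | average | C-C, Lip | $\mathcal P+\mathcal Q$ | $O(\nu)$ |
| DP-SGDA (this paper) | last | C-C, Lip | $\mathcal P\cdot\mathcal Q$ | $\widetilde\Theta(\nu)$ |
| DP-SGDA (this paper) | last | C-C, Lip | $\mathcal P+\mathcal Q$ | $\widetilde\Theta(\sqrt\nu)$ |
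| Regularized extragradient, non-private (Zheng et al., 2026) | last | C-C, smooth | duality gap | $O(T^{-1/4})$ |
| SGDA, non-private (this paper) | last | C-C, Lip | duality gap | $\widetilde\Theta(T^{-1/4})$ |

*Table 1: Summary of results. C-C means convex-concave, Lip means Lipschitz, and PD means primal-dual. $\mathcal P$ and $\mathcal Q$ are the excess primal and dual empirical risks. Rows involving them take $T\asymp\nu^{-2}$.*

- We prove that $\mathcal P\cdot\mathcal Q=\Omega(\nu)$ in the worst case for every schedule of nonnegative stepsizes. If $T\ge1/\nu$, this holds for all real stepsizes (Theorem 1).
- We give a one-parameter family of positive schedules which attains every pair $(\mathcal P,\mathcal Q)$ allowed by this bound, up to logarithmic factors (Theorem 2 and Corollary 1). The algorithm is otherwise unchanged.
- We bound the strong PD population risk of the last iterate (Corollary 2). The bound is tight up to logarithms in fixed dimension and in the high-privacy regime.

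### 1.1 Motivating Examples

**AUC Maximization.** With a linear scorer and the square loss, AUC maximization is a convex-concave problem whose dual variable is auxiliary (Ying et al., 2016). Only the primal error matters here, so the last iterate loses only logarithmic factors in empirical risk.

**Markov Decision Processes.** In the bilinear formulation of Wang (2017), one variable encodes the values and the other encodes the policy. A user who wants both from the final state of one run faces the trade-off studied here.

### 1.2 Related Work

**Private minimax optimization.** Boob and Guzmán (2021), Yang et al. (2022) and Zhang et al. (2022) obtained optimal or nearly optimal weak PD risk. Bassily et al. (2023, 2024) obtained the nearly optimal strong PD population risk $\widetilde O(n^{-1/2}+\nu)$ by recursive regularization. The term $\nu$ is necessary up to logarithms already for minimization (Bassily et al., 2014). These works do not analyze the last iterate of DP-SGDA for merely convex-concave losses.

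**Last iterates in minimax problems.** With standard stepsizes, descent ascent cycles on bilinear games (Mertikopoulos et al., 2018; Nan et al., 2026). The usual remedy is to change the algorithm. For smooth stochastic problems, Zheng et al. (2026) combine regularization with extragradient or optimistic steps and obtain the rate $O(T^{-1/4})$. Unequal stepsizes are used by Lin et al. (2020) to find primal stationary points.

The closest work to ours is Shugart and Altschuler (2025), who change only the stepsizes. With exact gradients and no constraints, they show that negative stepsizes give convergence. They also observe that nonnegative ones cannot, because the update matrix has determinant at least one. Our lower bound starts from this observation, but must handle projections, which do decrease area. It also shows that negative stepsizes give no polynomial gain under sufficient noise.

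**Last iterates in minimization.** Shamir and Zhang (2013), Jain et al. (2019) and Zamani and Glineur (2023) bound the last iterate by comparing it with earlier ones. Our first phase adapts the moving reference point of Zamani and Glineur to a game. Our second phase also compares iterates with later ones. There we use the nonsmooth stability estimate of Bassily et al. (2020) and Lei et al. (2021) in a time-varying norm.

## 2 Problem Formulation

### 2.1 Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for Euclidean projection. The letters $c,C$ and the notation $O(\cdot)$ refer to universal positive constants. A tilde hides powers of $\log T$.

**Assumption (A1).** The sets $\mathcal W\subset\mathbb R^{d_1}$ and $\mathcal V\subset\mathbb R^{d_2}$ are convex and compact, with diameters at most $D$. Each $f(\cdot,\cdot;\mathbf z)$ is convex-concave. It has measurable subgradients $\nabla_{\mathbf w}f$ and supergradients $\nabla_{\mathbf v}f$ of norm at most $G$ on $\mathcal W\times\mathcal V$.

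We put $d=\max\{d_1,d_2\}$. Under (A1), $F_S$ has a saddle point, whose value we denote by $F_S^*$.

### 2.2 DP-SGDA Algorithm

An algorithm $A$ is $(\epsilon,\delta)$-DP if $\mathbb P[A(S)\in O]\le e^\epsilon\,\mathbb P[A(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one example.

**Algorithm 1** (DP-SGDA with last-iterate output). Start from $(\mathbf w_1,\mathbf v_1)\in\mathcal W\times\mathcal V$. For $t=1,\dots,T$:

1. Average $\nabla_{\mathbf w}f$ and $\nabla_{\mathbf v}f$ at $(\mathbf w_t,\mathbf v_t)$ over a fresh uniform mini-batch, or over all of $S$.
2. Add independent $\mathcal N(0,\sigma^2I)$ vectors to the two averages to obtain $\mathbf g^{w}_t$ and $\mathbf g^{v}_t$.
3. Set $\mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\eta_{\mathbf w,t}\mathbf g^{w}_t)$ and $\mathbf v_{t+1}=\Pi_{\mathcal V}(\mathbf v_t+\eta_{\mathbf v,t}\mathbf g^{v}_t)$.

Return $(\mathbf w_{T+1},\mathbf v_{T+1})$.

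The stepsizes are fixed before the run. Our bounds depend on the noise only through
$$\nu:=\frac{\sigma\sqrt d}{G\sqrt T}.$$
For privacy we use the calibration of Yang et al. (2022, Theorem 1), who give conditions on the batch size under which it is valid:
$$\sigma=\frac{c_0G\sqrt{T\log(1/\delta)}}{n\epsilon},\qquad\text{so that}\qquad \nu=\frac{c_0\sqrt{d\log(1/\delta)}}{n\epsilon}.\tag{1}$$
For full batches, $\epsilon\le1$ and $\delta\le1/2$, the value $c_0=8$ gives $(\epsilon,\delta)$-DP for every $T$, by composition of Gaussian mechanisms (Bun and Steinke, 2016). Theorems 1 and 2 hold for every batch size.

### 2.3 Measures of Utility

The excess primal and dual empirical risks of the last iterate are
$$\mathcal P=\mathbb E\Big[\max_{\mathbf v}F_S(\mathbf w_{T+1},\mathbf v)-F_S^*\Big],\qquad \mathcal Q=\mathbb E\Big[F_S^*-\min_{\mathbf w}F_S(\mathbf w,\mathbf v_{T+1})\Big].$$
Both are nonnegative, and their sum is the expected empirical duality gap. The strong PD population risk is
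$$\triangle^s=\mathbb E\Big[\max_{\mathbf v}F(\mathbf w_{T+1},\mathbf v)-\min_{\mathbf w}F(\mathbf w,\mathbf v_{T+1})\Big].$$

## 3 Main Results

### 3.1 Lower Bound for All Stepsizes

**Theorem 1.** Let $d_1=d_2=d$, $T\ge1$ and $G,D,\sigma>0$. There are a bilinear loss satisfying (A1) and four data distributions, each with $F_S=F$, such that the following holds. For any initial point and any real stepsizes, the largest values $\overline{\mathcal P},\overline{\mathcal Q}$ of $\mathcal P,\mathcal Q$ over the four distributions satisfy:

a) $\overline{\mathcal P}\cdot\overline{\mathcal Q}\ge c\,(GD)^2\min\{1,\nu,\nu^2T\}$;

b) $\overline{\mathcal P}\cdot\overline{\mathcal Q}\ge c\,(GD)^2\min\{1,\nu\}$, if $\eta_{\mathbf w,t}\,\eta_{\mathbf v,t}\ge0$ for all $t$;

c) $\overline{\mathcal P}+\overline{\mathcal Q}\ge c\,GD$, if $\eta_{\mathbf w,t}=\eta_{\mathbf v,t}$ for all $t$.

The initial point and stepsizes may also be random, provided they are independent of the data and the noise.

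The proof is given in Appendix A. It runs the dynamics backward from a rectangle with sides $\overline{\mathcal P}$ and $\overline{\mathcal Q}$. While no projection occurs, the preimage of this rectangle cannot have much larger area. The preimage also has width $\Omega(\nu)$ in every direction, because the noise hides the saddle point at that scale. If the area is much less than $\nu$, the preimage is therefore too short to reach the boundary. Then no projection ever occurs, and the initial point must already have been close to the unknown saddle point.

**Remark 1.** The term $\nu^2T$ is irrelevant once $T\ge1/\nu$. This covers the horizons $T\asymp n$ and $T\asymp n^2$ of Yang et al. (2022) when $\epsilon\le1$. Part b) covers alternating updates, where one of the two stepsizes vanishes at each step. The theorem concerns the last iterate of Algorithm 1 only, since the averaged iterate achieves $\mathcal P\cdot\mathcal Q=O((GD\nu)^2)$.

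### 3.2 Matching Upper Bound

Let $T\ge2$, and define
$$\gamma=\frac{3\log T}{T},\qquad h=\sqrt{\gamma(1+\nu^2T)},\qquad \Lambda=\log\frac1h,\qquad u_t=(1-\gamma)^{-t/2}.$$
Thus $h\asymp(\nu+T^{-1/2})\sqrt{\log T}$. Suppose that $h\le1/4$, and fix a parameter $U\in[1,h^{-1/2}]$. Let $T_1$ be the least $t$ with $u_t\ge1/h$, and let $T_2$ be the largest $t\ge0$ with $u_t\le U$. Then
$$\gamma T_1\le2\Lambda+\gamma,\qquad\gamma T_2\le\Lambda,\qquad 1\le\Lambda\le\tfrac12\log T,\tag{2}$$
so $T_1+T_2\le T$.

The first $T-T_1-T_2$ steps are arbitrary. The remaining steps form two phases, each indexed from $t=1$, with $(\eta_{\mathbf w,t},\eta_{\mathbf v,t})=\frac DG(a_t,b_t)$:
$$\begin{aligned}
&\text{Phase I }(t\le T_1):&& a_t=\frac\gamma h(1-\gamma)^{t-1},&& b_t=\frac\gamma h;\\
&\text{Phase II }(t\le T_2):&& a_t=\gamma h\,u_t^2\big(1+(1-\gamma)u_t\big),&& b_t=\frac{\gamma}{h\,u_t}.
\end{aligned}\tag{3}$$

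**Theorem 2.** Assume (A1) and $h\le1/4$. For every dataset and every $U\in[1,h^{-1/2}]$, Algorithm 1 with stepsizes (3) satisfies
$$\mathcal P\le C\,GD\,\Lambda^2\,hU,\qquad \mathcal Q\le C\,GD\,\frac{\Lambda}{U}.$$
Exchanging the roles of the players exchanges the two bounds.

The proof is given in Appendix B. The schedule is suggested by the following picture, which the proof does not use. For the objective $wv$, small steps follow ellipses with aspect ratio $\sqrt{a_t/b_t}$. Phase I makes the ellipse thin, and the projection trims it to area about $h$. Phase II slowly makes it round again. Slow changes preserve the area, which is the classical adiabatic invariant of an oscillator (Arnold, 1989). The proof replaces the area by a Lyapunov function that is valid for every convex-concave objective and tolerates noise.

**Corollary 1 (The trade-off).** Let $d_1=d_2$, $\nu\le1$, $T\ge\max\{2,\nu^{-2}\}$ and $P,Q\in(0,1]$. Call $(P,Q)$ *achievable* if some stepsize schedule guarantees $\mathcal P\le GD\cdot P$ and $\mathcal Q\le GD\cdot Q$ on all problems satisfying (A1). Then
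$$PQ\ge C\nu\log^{7/2}T\ \Longrightarrow\ (P,Q)\text{ is achievable}\ \Longrightarrow\ PQ\ge c\,\nu.$$
In particular, the optimal last-iterate empirical duality gap is $\widetilde\Theta(GD\sqrt\nu)$.

**Remark 2 (Non-private SGDA).** The proof of Theorem 2 uses only that the objective is Lipschitz and convex-concave, and that each step uses fresh unbiased gradients with bounded second moment. It therefore applies to $F$ itself under any stochastic gradient oracle with variance at most $G^2$ for each player, taking $\nu=T^{-1/2}$. Theorem 1 with $d=1$ and $\sigma=G$ gives the matching lower bound. Hence, over all real stepsize schedules, the optimal product of errors for projected SGDA is $\widetilde\Theta(T^{-1/2})$, and the optimal gap is $\widetilde\Theta(T^{-1/4})$.

### 3.3 Population Risk

**Corollary 2.** Assume (A1), $h\le1/4$ and $T\ge\nu^{-2}$. Suppose that Algorithm 1 is $(\epsilon,\delta)$-DP with $\epsilon\le1$. With stepsizes (3) and $U=(h\Lambda)^{-1/2}$,
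$$\triangle^s\le C\,GD\Big(\sqrt\nu\,\log^{7/4}T+\min\big\{\epsilon+\delta,\ \sqrt{d/n}\big\}\Big).$$
If $d_1=d_2$, then every real stepsize schedule has $\triangle^s\ge c\,GD\sqrt\nu$ on some problem satisfying (A1).

Both corollaries are proved in Appendix C.

**Remark 3.** Under (1), the two bounds match up to logarithms if $d$ is fixed, if $\epsilon\le d^{-1/2}$, or if $\delta\le\epsilon\le(\sqrt d/n)^{1/3}$. For larger $\epsilon$ and $\delta\le1/n$, one can run the algorithm with the smaller budget $(\sqrt d/n)^{1/3}$, which gives risk of that order up to logarithms. We do not determine the optimal population rate outside the three regimes above.

## 4 Conclusion

We have characterized, up to logarithmic factors, the pairs of primal and dual empirical errors that the last iterate of DP-SGDA can achieve on convex-concave problems. The privacy noise fixes their product, and the stepsizes decide how it is split.

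Three questions remain open: the exact logarithmic factors, the population rate for large $d$ and moderate $\epsilon$, and whether negative stepsizes help in runs shorter than $1/\nu$.

## References

V. I. Arnold. *Mathematical Methods of Classical Mechanics*. Springer, 2nd edition, 1989.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

R. Bassily, C. Guzmán, and M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. arXiv:2302.12909, 2023.

R. Bassily, C. Guzmán, and M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198, 2024.

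D. Boob and C. Guzmán. Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988, 2021.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.

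A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Wang. Primal-dual $\pi$ learning: Sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.

Z. Yang, S. Hu, Y. Lei, K. R. Varshney, S. Lyu, and Y. Ying. Differentially private SGDA for minimax problems. *UAI*, 2022. arXiv:2201.09046.

Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. *NeurIPS*, 2016.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

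L. Zhang, K. K. Thekumparampil, S. Oh, and N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. arXiv:2206.00363, 2022.

T. Zheng, J. Li, and A. M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.

## Appendix A. Proof of Theorem 1

We first treat a planar problem. Let $\theta\in[-\frac12,\frac12]^2$, $\tau>0$ and $a_t,b_t\in\mathbb R$. Fix $\mathbf x_1\in[-1,1]^2$ and consider
$$\mathbf x_{t+1}=\Pi_{[-1,1]^2}\big(\theta+J_t(\mathbf x_t-\theta)+\mathbf n_t\big),\qquad J_t=\begin{pmatrix}1&-a_t\\ b_t&1\end{pmatrix}.\tag{4}$$
Here $\mathbf n_t=\tau(I-J_t)\mathbf r_t$, where the $\mathbf r_t$ are independent standard Gaussian vectors. So $\mathbf n_t$ has covariance $\tau^2\operatorname{diag}(a_t^2,b_t^2)$. Put
$$\varrho=\min\Big\{\frac12,\frac{\tau}{2\sqrt T}\Big\},\qquad\Theta=\{0,\ \varrho\mathbf e_1,\ \varrho\mathbf e_2,\ \tfrac12\mathbf e_1\}.$$

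**Lemma 1.** Let $p,q>0$. Suppose that for every $\theta\in\Theta$ the two coordinates of $\mathbf x_{T+1}-\theta$ have expected absolute values at most $p$ and $q$, respectively. Then:

a) $pq>10^{-7}\min\{\varrho,\tau^2\}$;

b) $pq>10^{-7}\varrho$, if $a_tb_t\ge0$ for all $t$;

c) $p+q>10^{-3}$, if $a_t=b_t$ for all $t$.

*Proof.* Define the norm $\|\mathbf y\|_\star=\max\{|y_1|/p,\,|y_2|/q\}$. For $1\le t\le T+1$, let
$$\Phi_t=J_T\cdots J_t,\qquad N_t=\sum_{s=t}^T\Phi_{s+1}\mathbf n_s,\qquad\Sigma_t=\operatorname{Cov}(N_t),$$
with $\Phi_{T+1}=I$ and $N_{T+1}=0$. Minkowski's determinant inequality and $\det J_t=1+a_tb_t$ give
$$\sqrt{\det\Sigma_t}-\sqrt{\det\Sigma_{t+1}}\ \ge\ \tau^2|a_tb_t|\,|\det\Phi_{t+1}|\ \ge\ \tau^2\big(|\det\Phi_{t+1}|-|\det\Phi_t|\big).$$
Summing these inequalities, we obtain
$$|\det\Phi_t|\ge1-\tau^{-2}\sqrt{\det\Sigma_t}.\tag{5}$$

Suppose that a) fails. We prove the following statements by downward induction on $t=T+1,\dots,1$.

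- (i) The two coordinates of $N_t$ have standard deviations at most $30p$ and $30q$.
- (ii) For each $\theta\in\Theta$, we have $\mathbb P_\theta\big[\|\Phi_t(\mathbf x_t-\theta)\|_\star\le212\big]>3/4$.
- (iii) If $\|\Phi_t\mathbf y\|_\star\le212$, then $\|\mathbf y\|_\infty<1/4$.

Assume them for all indices larger than $t$. This assumption is vacuous when $t=T+1$.

*Step 1: no projection after time $t$.* Fix $\theta\in\Theta$. Let $\Omega$ be the event that $\|\mathbf x_{T+1}-\theta\|_\star\le32$ and $\|N_s\|_\star\le180$ for all $s>t$. By Markov's inequality, and by Kolmogorov's maximal inequality in each coordinate,
$$\mathbb P_\theta[\Omega]\ge1-\tfrac1{16}-\tfrac1{18}\ge\tfrac78.$$
We claim that on $\Omega$,
$$\mathbf x_{T+1}-\theta=\Phi_s(\mathbf x_s-\theta)+N_s\qquad\text{for all }s\ge t.\tag{6}$$
This is trivial for $s=T+1$. If it holds for some $s>t$, then $\|\Phi_s(\mathbf x_s-\theta)\|_\star\le212$. By (iii), the point $\mathbf x_s$ lies in the interior of the square. Hence the projection in step $s-1$ was inactive, and (6) holds for $s-1$.

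*Step 2: proof of (i) and (ii).* By (6), the first coordinate of $\Phi_t(\mathbf x_t-\theta)+N_t$ lies in $[-32p,32p]$ with probability at least $7/8$. The vector $N_t$ is Gaussian and independent of $\mathbf x_t$. Bounding the Gaussian density by its maximum gives
$$\sqrt{(\Sigma_t)_{11}}\le\frac87\cdot\frac{64p}{\sqrt{2\pi}}\le30p.$$
The second coordinate is treated in the same way, which proves (i). Chebyshev's inequality now gives $\mathbb P[\|N_t\|_\star>180]\le1/18$. Together with (6), this proves (ii).

*Step 3: proof of (iii).* The point projected in step $s$ of (4) equals $J_s\mathbf x_s+(I-J_s)(\theta+\tau\mathbf r_s)$. Thus $\mathbf x_t$ is a fixed function of at most $T$ independent $\mathcal N(\theta,\tau^2I)$ vectors. By Pinsker's inequality, its laws under $\theta=0$ and $\theta=\varrho\mathbf e_j$ are within total variation distance $\varrho\sqrt T/(2\tau)\le1/4$.

It follows from (ii) that some point $\mathbf x$ satisfies both $\|\Phi_t\mathbf x\|_\star\le212$ and $\|\Phi_t(\mathbf x-\varrho\mathbf e_j)\|_\star\le212$. Consequently,
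$$\|\Phi_t\mathbf e_j\|_\star\le424/\varrho,\qquad j=1,2.$$
By (5) and (i), we have $|\det\Phi_t|\ge1-900pq/\tau^2\ge1/2$. If $\|\Phi_t\mathbf y\|_\star\le212$, then
$$\tfrac12|y_1|\le\big|\det(\Phi_t\mathbf y,\ \Phi_t\mathbf e_2)\big|\le2pq\cdot212\cdot\frac{424}{\varrho}<\frac18.$$
The same bound holds for $y_2$, using $\mathbf e_1$. This proves (iii) and completes the induction.

At $t=1$, statements (ii) and (iii) give $\|\mathbf x_1-\theta\|_\infty<1/4$ for both $\theta=0$ and $\theta=\frac12\mathbf e_1$. This is impossible, so a) holds.

In case b), we have $\det\Phi_t\ge1$, so the comparison of $pq$ with $\tau^2$ is not needed. In case c), the matrix $\Phi_t$ is a rotation multiplied by a scalar at least one. Thus $\|\Phi_t\mathbf y\|_\star\le212$ implies $\|\mathbf y\|\le212(p+q)$. If $p+q\le10^{-3}$, this gives (iii) directly, and the same contradiction follows. ∎

*Proof of Theorem 1.* Let $\ell=D/(2\sqrt d)$ and $\mathcal W=\mathcal V=[-\ell,\ell]^d$. For $\mathbf z\in[-\frac12,\frac12]^2$, define
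$$f(\mathbf w,\mathbf v;\mathbf z)=\frac GD\,\langle\mathbf w-\ell z_1\mathbf 1,\ \mathbf v-\ell z_2\mathbf 1\rangle.$$
This loss satisfies (A1). Put $\tau=2\nu\sqrt T$, so that $\varrho=\min\{1/2,\nu\}$, and let $\mathcal D$ be the point mass at $\theta\in\Theta$. Then $F_S=F$ and $F_S^*=0$.

For each coordinate $i$, the pair $(w_{t,i},v_{t,i})/\ell$ follows (4) with $(a_t,b_t)=\frac GD(\eta_{\mathbf w,t},\eta_{\mathbf v,t})$. Moreover,
$$\max_{\mathbf v}F(\mathbf w,\mathbf v)\ge\frac{G\ell}{2D}\sum_i|w_i-\ell\theta_1|=\frac{GD}{8}\cdot\frac1d\sum_i\Big|\frac{w_i}\ell-\theta_1\Big|,$$
and the analogous bound holds for the dual error.

Condition on the initial point and the stepsizes. Let $p_i,q_i$ be the expected absolute errors of the $i$-th planar process, summed over $\theta\in\Theta$. By the preceding display and the Cauchy-Schwarz inequality,
$$\overline{\mathcal P}\,\overline{\mathcal Q}\ge\Big(\frac{GD}{32}\Big)^2\,\mathbb E\Big[\frac1d\sum_ip_i\Big]\,\mathbb E\Big[\frac1d\sum_iq_i\Big]\ge\Big(\frac{GD}{32}\,\mathbb E\Big[\frac1d\sum_i\sqrt{p_iq_i}\Big]\Big)^2.$$
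Parts a) and b) now follow from Lemma 1. Part c) follows by averaging the bound on $p_i+q_i$. ∎

## Appendix B. Proof of Theorem 2

Fix $S$ and rescale so that $G=D=1$. Let $H=F_S-F_S^*$, and let $(\mathbf w^*,\mathbf v^*)$ be a saddle point. Then $H(\mathbf w^*,\mathbf v)\le0\le H(\mathbf w,\mathbf v^*)$ for all $\mathbf w,\mathbf v$. By Lipschitz continuity, $|H|\le1$.

Let $\mathcal F_t$ be the history before step $t$. Let $\xi_t$ and $\zeta_t$ be the deviations of $\mathbf g^w_t$ and $\mathbf g^v_t$ from their conditional means given $\mathcal F_t$. All four vectors have conditional second moment at most
$$M^2:=1+\nu^2T=h^2/\gamma.$$
In particular, $\gamma\le h^2\le1/16$. We write $H_t=\mathbb E\,H(\mathbf w_t,\mathbf v_t)$.

By convexity, concavity and the nonexpansiveness of projections, the following hold pathwise for all $\mathbf w\in\mathcal W$ and $\mathbf v\in\mathcal V$:
$$H(\mathbf w_t,\mathbf v_t)-H(\mathbf w,\mathbf v_t)\le\frac{\|\mathbf w_t-\mathbf w\|^2-\|\mathbf w_{t+1}-\mathbf w\|^2}{2a_t}+\frac{a_t}2\|\mathbf g^w_t\|^2-\langle\xi_t,\mathbf w_t-\mathbf w\rangle,\tag{7}$$
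$$H(\mathbf w_t,\mathbf v)-H(\mathbf w_t,\mathbf v_t)\le\frac{\|\mathbf v_t-\mathbf v\|^2-\|\mathbf v_{t+1}-\mathbf v\|^2}{2b_t}+\frac{b_t}2\|\mathbf g^v_t\|^2+\langle\zeta_t,\mathbf v_t-\mathbf v\rangle.\tag{8}$$

### B.1 Analysis of Phase I

**Lemma 2.** From any starting point, Phase I ends with $\mathbb E\max_{\mathbf v}H(\mathbf w_{T_1+1},\mathbf v)\le14h\Lambda$.

*Proof.* Let $X_s=(1-\gamma)^{-s}$, $x_0=1$, and $x_t=\gamma X_t$ for $t\ge1$, so that $X_s=\sum_{t=0}^sx_t$. Put $\mathbf w_0=\mathbf w^*$, and define
$$\varphi_s=\frac1{X_s}\sum_{t=1}^sx_tH_t,\qquad A_s=\frac1{2X_s}\sum_{t=0}^sx_t\,\mathbb E\|\mathbf w_t-\mathbf w_{s+1}\|^2.$$

Multiply (8) by $x_t$, sum over $1\le t\le s$, maximize over $\mathbf v$, and take expectations. The three terms on the right are bounded as follows.

- Since $x_t/b_t$ is increasing, the distance terms contribute at most $x_s/(2b_s)=hX_s/2$.
- The squared gradients contribute at most $X_sb_sM^2/2=hX_s/2$.
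- Write $\mathbf v_t-\mathbf v=(\mathbf v_t-\mathbf v^*)+(\mathbf v^*-\mathbf v)$. The first part contributes zero in expectation. The second contributes at most $\mathbb E\|\sum_tx_t\zeta_t\|\le M\sqrt{x_sX_s}=hX_s$.

Since $H(\mathbf w_0,\cdot)\le0$, we obtain for all $s\ge0$
$$\mathbb E\max_{\mathbf v}\frac1{X_s}\sum_{t=0}^sx_tH(\mathbf w_t,\mathbf v)\le\varphi_s+2h.\tag{9}$$
The choice $\mathbf v=\mathbf v^*$ shows that $\varphi_s\ge-2h$.

Next, apply (7) at step $s$ with $\mathbf w=\mathbf w_t$, and sum over $0\le t\le s$ with weights $x_t$. Using (9) at index $s-1$, we get
$$X_sA_s\le X_{s-1}A_{s-1}+a_sX_{s-1}(\varphi_{s-1}+2h-H_s)+\tfrac12X_sa_s^2M^2.$$
Multiply this by $\gamma/(a_sX_{s-1})=h$. Since $\varphi_s-\varphi_{s-1}=\gamma(H_s-\varphi_{s-1})$ and $a_sM^2\le h$, it follows that
$$hX_sA_s+\varphi_s\le hX_{s-1}A_{s-1}+\varphi_{s-1}+3h\gamma.$$
We have $A_0\le1/2$ and $\varphi_0=0$, so (2) yields $hX_{T_1}A_{T_1}+\varphi_{T_1}\le7h\Lambda$. As $X_{T_1}\ge h^{-2}$, this gives $\varphi_{T_1}\le7h\Lambda$ and $A_{T_1}\le9h^2\Lambda$. By (9) and Lipschitz continuity,
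$$\mathbb E\max_{\mathbf v}H(\mathbf w_{T_1+1},\mathbf v)\le\varphi_{T_1}+2h+\sqrt{2A_{T_1}}\le14h\Lambda.\qquad∎$$

### B.2 Weights for Phase II

We now restart the index and redefine the weights. Thus $(\mathbf w_1,\mathbf v_1)$ is the output of Phase I, and
$$0\le\Delta:=\mathbb E\max_{\mathbf v}H(\mathbf w_1,\mathbf v)\le\min\{1,14h\Lambda\}.$$
For $0\le t\le T_2$, put
$$\rho_t=hu_t^2,\qquad\lambda_t=\gamma u_t,\qquad k_t=1-\gamma+\frac1{u_t},\qquad\mu_t=k_t\lambda_t.$$
Since $1\le u_t\le h^{-1/2}$ and $\gamma\le h^2$, we have
$$\rho_t\le1,\qquad\gamma\le\lambda_t\le\min\Big\{\frac h{u_t},\frac18\Big\},\qquad k_t-1=\frac{1-\lambda_t}{u_t}\in(0,1),\qquad1-\mu_t=(1-\gamma)(1-\lambda_t).$$

Let $X_0=x_0=1$ and $Y_0=y_0=h$. For $t\ge1$, let
$$X_t=\frac{X_{t-1}}{1-\lambda_t},\qquad Y_t=\frac{Y_{t-1}}{1-\mu_t},\qquad x_t=\lambda_tX_t,\qquad y_t=\mu_tY_t.$$
Then $X_s=\sum_{t=0}^sx_t$, $Y_s=\sum_{t=0}^sy_t$ and $Y_s/X_s=\rho_s$. The stepsizes (3) are chosen so that
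$$a_t=\frac{y_t}{X_t},\qquad b_t=\frac{x_t}{Y_t},\qquad M^2b_t=\frac h{u_t}.\tag{10}$$
Their ratio $a_t/b_t=k_t\rho_t^2=h^2\big((1-\gamma)u_t^4+u_t^3\big)$ is increasing and at most $2$.

Since $\lambda_t\ge\gamma$, we also have
$$\frac{X_t}{u_t}-\frac{X_{t-1}}{u_{t-1}}=\frac{X_t}{u_t}\Big(1-\frac{1-\lambda_t}{\sqrt{1-\gamma}}\Big)\ge\frac{X_t}{u_t}\big(1-\sqrt{1-\lambda_t}\big)\ge\frac{x_t}{2u_t}.$$
The same computation applies to $Y_t$. Therefore
$$\sum_{t=1}^s\frac{x_t}{u_t}\le\frac{2X_s}{u_s},\qquad\sum_{t=1}^s\frac{y_t}{u_t}\le\frac{2Y_s}{u_s}.\tag{11}$$

### B.3 Comparison with Later Iterates

We will use $\mathbf w_{s+1}$ and $\mathbf v_{s+1}$ as comparators for all steps $t\le s$. They depend on the noise of those steps, and the next lemma controls this dependence.

**Lemma 3.** For $1\le s\le T_2$,
$$\Big|\mathbb E\sum_{t=1}^sx_t\langle\zeta_t,\mathbf v_{s+1}\rangle\Big|\le\frac{7hX_s}{u_s},\qquad\Big|\mathbb E\sum_{t=1}^sy_t\langle\xi_t,\mathbf w_{s+1}\rangle\Big|\le\frac{7hY_s}{u_s}.$$

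*Proof.* Fix $1\le j\le s$. Let $(\mathbf w'_t,\mathbf v'_t)_{t\ge j}$ be a second run started from $(\mathbf w_j,\mathbf v_j)$ with independent randomness. Let $\delta\mathbf w_t$ and $\delta\mathbf v_t$ be the differences between the two runs. Projections are nonexpansive and $(\nabla_{\mathbf w}H,-\nabla_{\mathbf v}H)$ is monotone, so
$$\mathbb E\Big[\|\delta\mathbf v_{t+1}\|^2+\frac{b_t}{a_t}\|\delta\mathbf w_{t+1}\|^2\Big]\le\mathbb E\Big[\|\delta\mathbf v_t\|^2+\frac{b_t}{a_t}\|\delta\mathbf w_t\|^2\Big]+4M^2b_t(a_t+b_t).$$
The ratio $b_t/a_t$ is decreasing and at least $1/2$. Hence both $\mathbb E\|\delta\mathbf v_{s+1}\|^2$ and $\mathbb E\|\delta\mathbf w_{s+1}\|^2$ are at most $24M^2\sum_{t=j}^sb_t^2$.

Let $\mathbf o$ denote either $\mathbf v_{s+1}$ or $\mathbf w_{s+1}$, and put $\vartheta_t^2=\mathbb E\big\|\mathbb E[\mathbf o\mid\mathcal F_{t+1}]-\mathbb E[\mathbf o\mid\mathcal F_t]\big\|^2$. The two runs are i.i.d. given $\mathcal F_j$, so
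$$\sum_{t=j}^s\vartheta_t^2=\mathbb E\big\|\mathbf o-\mathbb E[\mathbf o\mid\mathcal F_j]\big\|^2\le12M^2\sum_{t=j}^sb_t^2.$$
This holds for every $j$. Summation by parts then gives $\sum_tc_t\vartheta_t^2\le12M^2\sum_tc_tb_t^2$ for any nonnegative nondecreasing sequence $c_t$. By the Cauchy-Schwarz inequality,
$$\sum_tc_tb_t\,M\vartheta_t\le\sqrt{12}\,M^2\sum_tc_tb_t^2.$$
Since $\zeta_t$ and $\xi_t$ are martingale differences, $|\mathbb E\langle\zeta_t,\mathbf o\rangle|$ and $|\mathbb E\langle\xi_t,\mathbf o\rangle|$ are at most $M\vartheta_t$. Take $c_t=x_t/b_t=Y_t$ for the first claim, and $c_t=y_t/b_t=X_ta_t/b_t$ for the second. Both sequences are increasing, and (10) and (11) finish the proof. ∎

Put $\mathbf w_0=\mathbf w_1$ and $\mathbf v_0=\mathbf v^*$. For $0\le s\le T_2$, define
$$\alpha_s=\frac1{2Y_s}\sum_{t=0}^sx_t\,\mathbb E\|\mathbf w_t-\mathbf w_{s+1}\|^2,\qquad\beta_s=\frac1{2X_s}\sum_{t=0}^sy_t\,\mathbb E\|\mathbf v_t-\mathbf v_{s+1}\|^2,$$
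$$\varphi_s=\frac1{X_s}\Big(\Delta+\frac h2+\sum_{t=1}^sx_tH_t\Big),\qquad\psi_s=\frac1{Y_s}\sum_{t=1}^sy_tH_t.$$
Note that $\alpha_0=\psi_0=0$ and $\beta_0\le h/2$. Also $\varphi_s\ge-1$ and $\psi_s\le1$, and
$$\varphi_s-\varphi_{s-1}=\lambda_s(H_s-\varphi_{s-1}),\qquad\psi_s-\psi_{s-1}=\mu_s(H_s-\psi_{s-1}).\tag{12}$$
Finally, define the random functions
$$K_s(\mathbf v)=\frac1{X_s}\sum_{t=0}^sx_tH(\mathbf w_t,\mathbf v),\qquad L_s(\mathbf w)=-\frac1{Y_s}\sum_{t=0}^sy_tH(\mathbf w,\mathbf v_t).$$

**Lemma 4.** For $0\le s\le T_2$,
$$\mathbb E\,K_s(\mathbf v_{s+1})\le\varphi_s+\beta_s+\frac{9h}{u_s},\qquad\mathbb E\,L_s(\mathbf w_{s+1})\le-\psi_s+\alpha_s+\frac{9h}{u_s},\tag{13}$$
$$\mathbb E\max_{\mathbf v}K_s(\mathbf v)\le\varphi_s+\sqrt{2\rho_s\beta_s}+2hu_s,\qquad\mathbb E\max_{\mathbf w}L_s(\mathbf w)\le-\psi_s+\sqrt{2\alpha_s/\rho_s}+4hu_s.\tag{14}$$

*Proof.* Multiply (8) by $x_t=b_tY_t$ and sum by parts. The boundary term is $\frac12Y_0\|\mathbf v_1-\mathbf v\|^2\le h/2$, so
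$$\begin{aligned}X_sK_s(\mathbf v)\le{}&\max_{\mathbf v'}H(\mathbf w_1,\mathbf v')+\frac h2+\frac12\sum_{t=0}^sy_t\big(\|\mathbf v_t-\mathbf v\|^2-\|\mathbf v_{s+1}-\mathbf v\|^2\big)\\&+\sum_{t=1}^sx_t\Big(H(\mathbf w_t,\mathbf v_t)+\frac{b_t}2\|\mathbf g^v_t\|^2+\langle\zeta_t,\mathbf v_t-\mathbf v\rangle\Big).\end{aligned}$$
Similarly, multiply (7) by $y_t=a_tX_t$. Using $\mathbf w_0=\mathbf w_1$ and $H(\cdot,\mathbf v_0)\ge0$, we get
$$\begin{aligned}Y_sL_s(\mathbf w)\le{}&\frac12\sum_{t=0}^sx_t\big(\|\mathbf w_t-\mathbf w\|^2-\|\mathbf w_{s+1}-\mathbf w\|^2\big)\\&+\sum_{t=1}^sy_t\Big(-H(\mathbf w_t,\mathbf v_t)+\frac{a_t}2\|\mathbf g^w_t\|^2-\langle\xi_t,\mathbf w_t-\mathbf w\rangle\Big).\end{aligned}$$
By (10), (11) and $a_t\le2b_t$, the squared gradients contribute at most $hX_s/u_s$ and $2hY_s/u_s$ in expectation, respectively. Taking $\mathbf v=\mathbf v_{s+1}$ and $\mathbf w=\mathbf w_{s+1}$, and applying Lemma 3, proves (13).

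For (14), the diameter bound gives $\frac12(\|\mathbf v_t-\mathbf v\|^2-\|\mathbf v_{s+1}-\mathbf v\|^2)\le\|\mathbf v_t-\mathbf v_{s+1}\|$, and likewise for $\mathbf w$. By the Cauchy-Schwarz inequality,
$$\sum_{t=0}^sy_t\,\mathbb E\|\mathbf v_t-\mathbf v_{s+1}\|\le\sqrt{2X_sY_s\beta_s},\qquad\sum_{t=0}^sx_t\,\mathbb E\|\mathbf w_t-\mathbf w_{s+1}\|\le\sqrt{2X_sY_s\alpha_s}.\tag{15}$$
As in Lemma 2, the maximized noise terms have expectations at most $MX_s\sqrt{\lambda_s}=hX_s\sqrt{u_s}$ and $MY_s\sqrt{\mu_s}\le hY_s\sqrt{2u_s}$. Dividing by $X_s$ and $Y_s$ proves (14). ∎

### B.4 The Lyapunov Function

Define
$$Z_s=k_s\varphi_s-\psi_s,\qquad V_s=\alpha_s+k_s\beta_s+Z_s.$$

**Lemma 5.** For $0\le s\le T_2$,
$$\alpha_s+\beta_s\le Ch\Lambda^2,\qquad Z_s\le Ch\Lambda^2,\qquad-Ch\Lambda u_s\le\varphi_s\le Ch\Lambda^2u_s.$$

*Proof.* Let $\mathcal E=\max_{s\le T_2}(\alpha_s+\beta_s)$ and $\chi=\sqrt{2h\mathcal E}+2h$. Since $K_s(\mathbf v^*)\ge0$, the first inequality in (14) gives
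$$\varphi_s\ge-u_s\chi.\tag{16}$$

*Step 1: coupled recursions.* Apply (7) at step $s$ with $\mathbf w=\mathbf w_t$, and sum over $0\le t\le s$ with weights $x_t$. Apply (8) in the same way with $\mathbf v=\mathbf v_t$ and weights $y_t$. These comparators are $\mathcal F_s$-measurable, so
$$Y_s\alpha_s\le Y_{s-1}\alpha_{s-1}+a_sX_{s-1}\big(\mathbb E\,K_{s-1}(\mathbf v_s)-H_s\big)+\tfrac12X_sa_s^2M^2,$$
$$X_s\beta_s\le X_{s-1}\beta_{s-1}+b_sY_{s-1}\big(\mathbb E\,L_{s-1}(\mathbf w_s)+H_s\big)+\tfrac12Y_sb_s^2M^2.$$
By (10), we have $a_sX_{s-1}/Y_s=\mu_s(1-\lambda_s)$ and $b_sY_{s-1}/X_s=\lambda_s(1-\mu_s)$. By (12),
$$(1-\lambda_s)(\varphi_{s-1}-H_s)=\varphi_s-H_s,\qquad(1-\mu_s)(H_s-\psi_{s-1})=H_s-\psi_s.$$
Now insert (13), and use $(1-\mu_s)/u_{s-1}\le(1-\lambda_s)/u_{s-1}\le1/u_s$. This gives
$$\alpha_s\le(1-\mu_s)\alpha_{s-1}+\mu_s\big(\beta_{s-1}+\varphi_s-H_s+10h/u_s\big),\tag{17}$$
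$$\beta_s\le(1-\lambda_s)\beta_{s-1}+\lambda_s\big(\alpha_{s-1}+H_s-\psi_s+10h/u_s\big).\tag{18}$$

*Step 2: $V_s$ grows slowly.* Add $k_s$ times (18) to (17). Since $k_s\lambda_s=\mu_s$, the terms in $H_s$ cancel, and
$$\alpha_s+k_s\beta_s\le\alpha_{s-1}+k_s\beta_{s-1}+\mu_s(\varphi_s-\psi_s+20h/u_s).$$
By (12), $\varphi_s-\psi_s\le\varphi_{s-1}-\psi_{s-1}+6\lambda_s$. We also have $\lambda_s\le h/u_s$, $\mu_s/u_s\le2\gamma$ and $k_s\le k_{s-1}$. Therefore
$$\alpha_s+k_s\beta_s\le\alpha_{s-1}+k_{s-1}\beta_{s-1}+\mu_s(\varphi_{s-1}-\psi_{s-1})+52\gamma h.$$
Let $\kappa=1-\sqrt{1-\gamma}\in[\gamma/2,\,2\gamma/3]$, so that $k_{s-1}-k_s=\kappa/u_{s-1}$. Then (12) gives the identity
$$Z_s-Z_{s-1}=-\mu_s(\varphi_{s-1}-\psi_{s-1})-\kappa\,\frac{\varphi_{s-1}}{u_{s-1}}.\tag{19}$$
Adding the last two displays and using (16), we find $V_s\le V_{s-1}+\gamma(\chi+52h)$. Since $V_0\le2\Delta+2h$ and $\gamma T_2\le\Lambda$,
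$$V_s\le2\Delta+2h+\Lambda(\chi+52h).\tag{20}$$

*Step 3: $Z_s$ is bounded below.* Substitute $\varphi_{s-1}-\psi_{s-1}=Z_{s-1}-(k_{s-1}-1)\varphi_{s-1}$ into (19). This gives
$$Z_s=(1-\mu_s)Z_{s-1}+\big[\mu_s(1-\lambda_{s-1})-\kappa\big]\frac{\varphi_{s-1}}{u_{s-1}}.$$
The bracket lies in $[0,\mu_s]$, because $\mu_s\ge\gamma$ and $\lambda_{s-1}\le1/8$. By (16), $Z_s\ge(1-\mu_s)Z_{s-1}-\mu_s\chi$. As $Z_0\ge0$, induction gives $Z_s\ge-\chi$.

Hence $\alpha_s+\beta_s\le V_s+\chi$. Together with (20) and $\Delta\le14h\Lambda$, this gives
$$\mathcal E\le C\big(h\Lambda+\Lambda\sqrt{h\mathcal E}\big).$$
It follows that $\mathcal E=O(h\Lambda^2)$ and $\chi=O(h\Lambda)$. The bound on $Z_s\le V_s$ now follows from (20), and the lower bound on $\varphi_s$ from (16).

*Step 4: upper bound on $\varphi_s$.* By (12), $\varphi_s-\varphi_{s-1}\le\lambda_s(H_s-\varphi_s)+2\lambda_s^2$. Dividing (17) by $k_s$ therefore gives
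$$\varphi_s-\varphi_{s-1}\le\frac{\alpha_{s-1}-\alpha_s}{k_s}+\lambda_s(\mathcal E+12h).$$
We have $\alpha_0=0$, and $1/k_s$ increases within $[1/2,1]$. So the first terms on the right sum to at most $\mathcal E$. Moreover, $u_t-u_{t-1}=\kappa u_t\ge\lambda_t/2$, so $\sum_{t=1}^s\lambda_t\le2u_s$. Thus
$$\varphi_s\le\varphi_0+\mathcal E+2u_s(\mathcal E+12h)\le Ch\Lambda^2u_s.\qquad∎$$

### B.5 Proof of Theorem 2

Take $s=T_2$, so that $U/2\le u_s\le U$ and $\rho_s\asymp hU^2$. By Lipschitz continuity, (14), (15) and Lemma 5,
$$\mathcal P\le\mathbb E\max_{\mathbf v}K_s(\mathbf v)+\sqrt{2\rho_s\alpha_s}\le\varphi_s+\sqrt{2\rho_s\beta_s}+\sqrt{2\rho_s\alpha_s}+2hU\le ChU\Lambda^2.$$
In the same way, using $-\psi_s=Z_s-k_s\varphi_s$,
$$\mathcal Q\le Z_s-k_s\varphi_s+\sqrt{2\alpha_s/\rho_s}+\sqrt{2\beta_s/\rho_s}+4hU\le C\Big(h\Lambda^2+hU\Lambda+\frac\Lambda U\Big).$$
Finally, $hU\le1/U$ and $h\Lambda\le\sqrt h\le1/U$. Hence $\mathcal Q\le C\Lambda/U$. ∎

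## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* Since $\nu^2T\ge1$, the second implication is Theorem 1 a).

For the first implication, note that $h\le\nu\sqrt{6\log T}$. Let $C_1\ge1$ be the constant of Theorem 2. If $C$ is large enough, the hypothesis implies $h\le1/4$ and $PQ\ge C_1^2h\Lambda^3$. By symmetry we may assume that $P\le Q$.

Put $U=C_1\Lambda/Q\ge1$. Since $Q^2\ge C_1^2h\Lambda^3$, we have $U\le h^{-1/2}$. Theorem 2 gives $\mathcal Q\le GD\cdot Q$ and $\mathcal P\le GD\cdot C_1^2h\Lambda^3/Q\le GD\cdot P$. ∎

*Proof of Corollary 2.* Theorem 2 gives $\mathcal P+\mathcal Q=O(GD\sqrt h\,\Lambda^{3/2})=O(GD\sqrt\nu\log^{7/4}T)$.

For an output $\mathbf o=(\mathbf w,\mathbf v)$, let $\hat{\mathbf v}(\mathbf w)$ and $\hat{\mathbf w}(\mathbf v)$ be measurable best responses under $F$. Define
$$\Gamma(\mathbf o;\mathbf z)=f(\mathbf w,\hat{\mathbf v}(\mathbf w);\mathbf z)-f(\hat{\mathbf w}(\mathbf v),\mathbf v;\mathbf z)\in[-2GD,2GD].$$
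Then $\triangle^s=\mathbb E\,\Gamma(A(S);\mathbf z')$ for a fresh example $\mathbf z'$, while $\frac1n\sum_i\mathbb E\,\Gamma(A(S);\mathbf z_i)\le\mathcal P+\mathcal Q$. We bound the difference between these two expectations in two ways.

First, exchange $\mathbf z'$ with $\mathbf z_i$, and apply the definition of DP to the nonnegative function $\Gamma+2GD$. This bounds the difference by $4GD(e^\epsilon-1+\delta)$.

Second, the process $F-F_S$ has sub-Gaussian increments at scale $O(G/\sqrt n)$ times the Euclidean distance. Its index set has diameter $O(D)$ and dimension at most $2d$. Dudley's inequality (Vershynin, 2018, Chapter 8) bounds its expected oscillation, and hence the difference, by $O(GD\sqrt{d/n})$.

For the lower bound, $F_S=F$ in Theorem 1. So on one of the four distributions,
$$\triangle^s\ge\max\{\overline{\mathcal P},\overline{\mathcal Q}\}\ge\big(\overline{\mathcal P}\,\overline{\mathcal Q}\big)^{1/2}\ge c\,GD\sqrt\nu.\qquad∎$$
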